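\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dep}{\operatorname{dep}}

\begin{document}

\title{Separation-Free Super-Resolution of Random Frequencies from $O(R\log(eN/R))$ Samples: an $\ell_1$ Uncertainty Principle Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a sum of $R$ complex sinusoids from $M$ of its $2N-1$ samples, chosen uniformly at random, by Hankel nuclear norm minimization. For independent uniformly distributed frequencies, Xu et al.\ observed a phase transition that is insensitive to closely spaced frequencies. Known guarantees do not reach the regime in which $R$ and $M$ are both proportional to $N$.

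We prove that for such frequencies $M\ge CR\log(eN/R)$ samples suffice, with high probability, for all coefficients simultaneously. Thus any fixed fraction of the samples suffices for linearly many random off-the-grid sinusoids. Each random frequency may be replaced by an adversarial cluster of boundedly many frequencies within distance $O(1/N)$, with no lower bound on their separation. The recovery is stable, and the result holds for frequency parameters of every fixed dimension. For $R\ge C\log N$ we prove a matching lower bound for this program, which determines its sample complexity up to a constant factor.

As a byproduct, we obtain an $\ell_1$ uncertainty principle for two random sets. It shows that basis pursuit recovers all vectors with a given random support of size $k$ from $O(k\log(en/k))$ random Fourier coefficients.
\end{abstract}

\section{Introduction}
Sums of a few complex exponentials model signals in array processing, medical imaging and NMR spectroscopy. In these applications one often observes only a subset of the samples
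\[
x_j=\sum_{k=1}^R c_k e^{2\pi\imath f_kj},\qquad j=0,1,\ldots,2N-2,
\]
and wishes to find the others. When $R<N$, the frequencies can then be computed by Prony's method or by MUSIC.

Total variation and atomic norm minimization \cite{CF,TBSR} treat the frequencies as continuous parameters, but in general they identify them only if they are separated on the scale $1/N$ \cite{Tang}. Xu, Yi, Dasgupta, Cai, Jacob and Cho \cite{Xu} showed that minimizing the nuclear norm of the Hankel matrix of $x$ can succeed with no separation. Their main experiment \cite[Figure 1]{Xu} draws the frequencies independently and uniformly, and observes a uniformly random set of $M$ samples. Hankel matrix recovery shows a sharp phase transition in $(M,R)$, while atomic norm minimization still fails in some trials when nearly all samples are observed. The theorems of \cite{Xu} do not cover this experiment. The worst-case bound is vacuous when a fixed fraction of the samples is missing at random, and the average-case bounds concern one missing sample.

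This leaves the following question: can Hankel matrix recovery find a number of random sinusoids \emph{proportional to $N$} from a fixed fraction of the samples? There are two obstacles. First, with $R\asymp N$ the smallest gap between frequencies is of order $N^{-2}$, and intervals of length $1/N$ contain clusters of unbounded size. Separation and Vandermonde conditioning assumptions therefore fail. Second, the usual analyses of random sampling lose at least a factor $\log N$, and for some well-separated frequencies this loss is real.

We answer the question affirmatively. For random frequencies,
\[
M\ge CR\log(eN/R)
\]
samples suffice (Theorem \ref{thm:main}). When $R\ge C\log N$, this order is also necessary for Hankel matrix recovery (Theorem \ref{thm:lower}). Both results hold for $d$-dimensional frequencies, with $N^d$ in place of $N$; the extension to higher dimensions was proposed as future work in \cite{Xu}.

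The proof has two parts. We first use annihilating filters to dominate the projector onto the span of the atoms, however ill conditioned they are, by a weight concentrated near a few random subsets of a frequency grid. We then show that a vector which vanishes on the sampling set has only a small fraction of its Fourier $\ell_1$ norm on such a subset (Theorem \ref{thm:up}).

\subsection{Comparisons with related works}
Tang et al.\ \cite{TBSR} showed that atomic norm minimization succeeds with $O(R\log R\log N+\log^2N)$ random samples, for separated frequencies and random phases. Chen and Chi \cite{ChenChi} analyzed multi-fold Hankel matrix completion and proved the bound $O(\mu R\log^4N)$, where $\mu$ is an incoherence parameter; see also \cite{Ye}. Cai et al.\ \cite{Cai} removed the incoherence assumption for $O(R\log^2N)$ scaled Gaussian measurements. Fast nonconvex methods are analyzed in \cite{CWW} and, with nearly optimal dependence on $R$, in \cite{Wu1,Wu2}. To our knowledge, no earlier guarantee for off-the-grid recovery allows $R\asymp N$ when a fixed fraction of the samples is missing at random.

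The same gap is present on the grid. For a fixed support of size $k$ in dimension $n$, basis pursuit succeeds with $O(k\log n)$ random Fourier samples, and Dirac combs show that the logarithm cannot in general be removed \cite{CRT}. For random supports, Cand\`es and Romberg \cite{CR} obtained $\ell_1$ recovery up to order $n/\log n$. Tropp \cite{Tropp} proved an $\ell_2$ uncertainty principle for two random sets of small constant density, which gives linear independence but not $\ell_1$ recovery. Donoho and Tanner \cite{DT} observed empirically that partial Fourier and Gaussian matrices have the same phase transition, and Dudeja, Sen and Lu \cite{DSL} proved universality results for strongly convex regularized regression. Theorem \ref{thm:up} gives exact recovery at the Gaussian order $k\log(en/k)$.

Several of our tools are borrowed. The dual certificate combines the golfing scheme of Gross \cite{Gross} with iterated truncation, as in \cite{dLKK,LV}. Symmetrization and contraction were used for subspaces of $L_1$ by Talagrand \cite{Tal}. Lemma \ref{lem:dyadic} is a finite form of one half of Peller's characterization of trace class Hankel operators \cite{Peller,Rochberg}. The allocation in Section \ref{sec:parking} is a parking process on a tree \cite{LP}, and the lower bound uses a classical Riesz product.

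\subsection{Organization of this paper}
Section \ref{sec:problem} gives the model. Section \ref{sec:main} proves the recovery guarantee, and Section \ref{sec:lower} proves its tightness. Section \ref{sec:up} proves the uncertainty principle. We conclude in Section \ref{sec:conclusion}. Two technical lemmas are proved in the Appendix.

\subsection{Notations}
We write $e(u)=e^{2\pi\imath u}$, $[N]=\{0,\ldots,N-1\}$ and $j\cdot f=\sum_i j_if_i$. For $y\in\mathbb{R}^d/\mathbb{Z}^d$, $\|y\|$ is the wrap-around $\ell_\infty$ distance to $0$. The restriction of a vector $z$ to an index set $\Omega$ is $z_\Omega$, and vectors are extended by zero when needed. The nuclear, Frobenius and Schatten-4 norms are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{S_4}$. Constants $C,c$ may change from line to line, and depend only on the parameters $d,\kappa,\beta$ introduced below. A Bernoulli$(p)$ set contains each index independently with probability $p$.

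\section{Problem statement}\label{sec:problem}
Let $N\ge2$, $d\ge1$ and $\cJ=[2N-1]^d$. The $d$-fold Hankel matrix of $x\in\C^{\cJ}$ is
\[
H(x)_{a,b}=x_{a+b},\qquad a,b\in[N]^d .
\]
We observe $x$ on a uniformly random subset $\cM\subseteq\cJ$ of size $M$, and solve
\begin{equation}\label{eq:min}
\min_{x'}\|H(x')\|_*\qquad\text{subject to}\quad x'_{\cM}=x_{\cM}.
\end{equation}
If we observe instead a vector $b$ with $\|b-x_{\cM}\|_2\le\delta$, we solve
\begin{equation}\label{eq:noisy}
\min_{x'}\|H(x')\|_*\qquad\text{subject to}\quad \|x'_{\cM}-b\|_2\le\delta .
\end{equation}
Let the \emph{centers} $\theta_1,\ldots,\theta_R$ be independent, uniform on $[0,1)^d$, and independent of $\cM$. Fix an integer $\kappa\ge1$.

\begin{defn}
A set $\cF\subset\C^d$ is \emph{admissible} if it is a disjoint union of sets $\cF_1,\ldots,\cF_R$ with $|\cF_k|\le\kappa$ and $\max_i|f_i-\theta_{k,i}|\le\kappa/N$ for all $f\in\cF_k$. We denote by $\Sigma_\kappa(\theta)$ the set of signals
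\[
x_j=\sum_{f\in\cF}c_f\,e(j\cdot f),\qquad j\in\cJ,
\]
with $\cF$ admissible and arbitrary $c_f\in\C$.
\end{defn}

The choice $\cF_k=\{\theta_k\}$ is the model of \cite[Figure 1]{Xu}. For $\kappa\ge2$, the frequencies within a cluster may be arbitrarily close. Imaginary parts represent damping of order $1/N$.

Let $\phi_f=(e(a\cdot f))_{a\in[N]^d}$, and let $\Pi_{\cF}$ be the orthogonal projector onto the span of $\{\phi_f:f\in\cF\}$. A signal with frequencies in $\cF$ satisfies
\begin{equation}\label{eq:range}
H(x)=\sum_f c_f\phi_f\phi_f^T=\Pi_{\cF}H(x)\Pi_{\cF}^T .
\end{equation}

\section{Average-case performance guarantees of separation-free super-resolution}\label{sec:main}

\begin{theorem}\label{thm:main}
For all $d,\kappa,\beta\ge1$ there is a constant $C$ with the following property. Suppose that $1\le R\le N^d$ and
\begin{equation}\label{eq:samples}
CR\log(eN^d/R)\le M\le(2N-1)^d .
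\end{equation}
Then, with probability at least $1-N^{-\beta}$ over $\theta$ and $\cM$, every $x\in\Sigma_\kappa(\theta)$ is the unique solution of \eqref{eq:min}. On the same event, for every $x\in\C^{\cJ}$ and every $b$ with $\|b-x_{\cM}\|_2\le\delta$, each solution $\hat x$ of \eqref{eq:noisy} satisfies
\begin{equation}\label{eq:stable}
\|H(\hat x-x)\|_*\le4\inf_{x_0\in\Sigma_\kappa(\theta)}\|H(x-x_0)\|_*+CN^d\sqrt{R/M}\;\delta .
\end{equation}
\end{theorem}

\noindent\textbf{Remarks:} 1. For every fixed sampling fraction $M/|\cJ|$, condition \eqref{eq:samples} holds for all $R\le\rho N^d$, where $\rho>0$ does not depend on $N$. The coefficients and the clusters may be chosen after $\theta$ and $\cM$ are known.

2. Some assumption on the centers is needed. Take $d=1$ and $f_k=k/R$, so that the signals are all the $R$-periodic sequences. If $R\asymp N$, each residue class modulo $R$ has boundedly many elements in $\cJ$. If the sampling fraction is fixed and less than one, then with probability tending to one some class is not sampled, and no method can recover all these signals.

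\medskip
The proof uses a frequency grid. Let $P$ be the power of two with $2N\le P<4N$. Put $n=P^d$ and $\Gamma=(P^{-1}\mathbb{Z}/\mathbb{Z})^d$, and let
\[
Fz(t)=n^{-1/2}\sum_{j\in[P]^d}z_j\,e(-j\cdot t),\qquad t\in\Gamma,
\]
be the unitary discrete Fourier transform.

\subsection{Assigning the frequencies to dyadic cubes}\label{sec:parking}
Let $A=A(d,\kappa)\ge1$ be the constant chosen in the proof of Lemma \ref{lem:filter}, and assume $N\ge2A$. Choose $L$ so that $h_0=2^{-L}$ lies in $[A/N,2A/N)$. For $0\le s\le L$, the \emph{cubes of level $s$} are the dyadic subcubes of $[0,1)^d$ with side $h_s=2^sh_0$. They form a tree with $Q=2^{dL}$ leaves. We identify a cube with its lower corner. The cubes of level $s$ then form a set $\cG_s\subseteq\Gamma$ of size $2^{-ds}Q$.

Each center places $\kappa$ tokens in the leaf that contains it. We process the levels from the bottom up. A cube that holds tokens keeps one of them, is called \emph{occupied}, and passes the others to its parent. Let $T_s\subseteq\cG_s$ be the set of occupied cubes of level $s$, and let $k_s=|T_s|$. If the root is unoccupied, every token ends in its own cube, and that cube contains the token's center.

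\begin{lem}\label{lem:parking}
For each $s$, conditionally on $k_s$, the set $T_s$ is a uniformly random $k_s$-subset of $\cG_s$. For all $B\ge4^d$ and $\beta\ge1$ there are $C_1\geq 1$ and $\rho_0>0$, depending only on $d,\kappa,B,\beta$, such that if $\rho=R/Q\le\rho_0$, then with probability at least $1-Q^{-\beta}$,
\begin{equation}\label{eq:ks}
k_s\le C_1RB^{-s}\le|\cG_s|/2\qquad(0\le s\le L).
\end{equation}
On this event the root is unoccupied.
\end{lem}

\begin{proof}
Permuting the cubes of level $s$ by translations preserves the law of the centers, and permutes $T_s$ in the same way. This proves the first claim.

The \emph{witness} of an occupied cube of level $s$ is the subtree of all cubes that can be reached from it by descending through occupied cubes. Suppose it has $u$ vertices. Tokens pass only through occupied cubes, so each of the $u$ tokens kept in the witness started at a level-0 cube of the witness. Hence $u\ge s+1$, and the level-0 cubes of the witness, which have total volume at most $u/Q$, contain at least $\ell=\lceil u/\kappa\rceil$ centers.

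There are at most $2^{2^du}$ subtrees with $u$ vertices and a given root. Sum over these subtrees and over the labels of the $\ell$ centers. For small $\rho_0$, a given cube is occupied with probability at most
\[
\sum_{u\ge s+1}2^{2^du}\binom{R}{\ell}\Big(\frac uQ\Big)^{\ell}
\le\sum_{u\ge s+1}2^{2^du}(e\kappa\rho)^{u/\kappa}\le\rho^{s/(2\kappa)} .
\]
Distinct cubes of level $s$ use disjoint sets of labels, so the corresponding union bound for $k$ given cubes is at most the product of these bounds. Therefore
\[
\Prob(k_s\ge k)\le\big(eQ\rho^{s/(2\kappa)}/k\big)^k .
\]

Let $s\ge s_0=\lceil8\kappa(\beta+1)\rceil$ and $k=\lceil RB^{-s}\rceil$. For small $\rho_0$ we have $eQ/k\le eB^s/\rho\le\rho^{-s/(4\kappa)}$, so $\Prob(k_s\ge k)\le\rho^{sk/(4\kappa)}$. Also $\log R\le\log k+s\log B\le2sk\log B$. Thus, again for small $\rho_0$,
\[
\log Q\le2sk\log B+\log(1/\rho)\le\frac{sk\log(1/\rho)}{4\kappa(\beta+1)} .
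\]
It follows that $\Prob(k_s\ge k)\le Q^{-\beta-1}$. So with probability at least $1-Q^{-\beta}$, we have $k_s<RB^{-s}$ for all $s\ge s_0$. Since always $k_s\le\kappa R$, the first inequality of \eqref{eq:ks} holds with $C_1=\kappa B^{s_0}$. The second holds once $C_1\rho_0\le1/2$. Finally, $|\cG_L|=1$ gives $k_L=0$.
\end{proof}

\subsection{Bounding the projector without a separation condition}
Split $[N]$ into a lower half $[\lceil N/2\rceil]$ and its complement. This splits $[N]^d$ into $2^d$ \emph{corner boxes}. Put $\varphi_s(y)=(1+\|y\|/h_s)^{-d-1}$.

\begin{lem}\label{lem:filter}
The constant $A$ and a constant $C_0\ge1$ can be chosen, depending only on $d$ and $\kappa$, so that the following holds. Suppose that the root is unoccupied, and let
\[
w(t)=\sum_{s}C_0^{s+1}\sum_{c\in T_s}\varphi_s(t-c).
\]
Then for every admissible $\cF$ and every $u$ supported in one corner box,
\begin{equation}\label{eq:dominate}
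\|\Pi_{\cF}u\|_2^2\le\sum_{t\in\Gamma}w(t)|Fu(t)|^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $A_0$ be a large integer depending only on $d$, and put $A=2^{d+2}(d+1)\kappa A_0$ and $D_s=A_0/h_s$. Let $\omega_i=1$ if the corner box uses the lower half in coordinate $i$, and $\omega_i=-1$ otherwise. Define
\[
\psi_s(f)=\prod_{i=1}^d\Big(\frac1{D_s}\sum_{j=0}^{D_s-1}e(-\omega_ijf_i)\Big)^{d+1}.
\]
Then $\psi_s(0)=1$. Since $2\kappa/N\le1/D_s$, summing the geometric series gives
\begin{equation}\label{eq:psi}
|\psi_s(f)|\le C_d(1+D_s\|\re f\|)^{-d-1}\qquad\text{if }\ \max_i|\operatorname{Im}f_i|\le2\kappa/N,
\end{equation}
where $C_d$ depends only on $d$.

Give each $f\in\cF_k$ its own token of $\theta_k$, and assign $f$ to the cube that keeps this token. At each level $s<L$, divide the cubes into $2^d$ classes according to the parities of their indices. The frequencies assigned to one class lie within $\kappa/N\le h_s/4$ of distinct cubes, and these cubes are at mutual distance at least $h_s$. So the real parts of these frequencies are $h_s/2$-separated.

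Fix a class and consider the matrix $(\psi_s(\bar f'-\bar f))_{f',f}$ indexed by its frequencies. Its diagonal entries are $1$. By \eqref{eq:psi} and separation, its absolute off-diagonal row sums are $O_d(A_0^{-d-1})$. We choose $A_0$ so that they are at most $1/2$. There are then coefficients $|\alpha_f|\le2$ such that the trigonometric polynomial
\[
1-\sum_f\alpha_f\psi_s(\,\cdot-\bar f)
\]
vanishes at $\bar f$ for every frequency $f$ of the class. List these polynomials as $G_0,G_1,\ldots$ in order of level, so that those of level $s$ have index less than $2^d(s+1)$. A frequency assigned to $c\in T_s$ satisfies $\|\re f-c\|\le2h_s$, and $\sum_{c\in\cG_s}\varphi_s(t-c)\le C$. Hence, for real $t$ and $G_i$ of level $s$,
\[
|G_i(t)|\le C,\qquad|1-G_i(t)|^2\le C\sum_{c\in T_s}\varphi_s(t-c).
\]
Let $G=\prod_iG_i$. Telescoping and the Cauchy--Schwarz inequality give, for a suitable $C_0$,
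\[
|1-G(t)|^2\le\Big(\sum_iC^i|1-G_i(t)|\Big)^2\le\sum_i2^{i+1}C^{2i}|1-G_i(t)|^2\le w(t).
\]

The degree of $G$ in each variable is at most $2^d(d+1)\sum_sD_s\le N/2$. So $G(f)=\sum_jg_je(-j\cdot f)$, with $g$ supported where $0\le\omega_ij_i\le N/2$ for all $i$. The convolution $u*g$ is therefore supported in $[N]^d$. It is orthogonal to every $\phi_f$ with $f\in\cF$, because $G(\bar f)=0$. Consequently
\[
\|\Pi_{\cF}u\|_2^2\le\|u-u*g\|_2^2=\sum_{t\in\Gamma}|1-G(t)|^2|Fu(t)|^2,
\]
which proves \eqref{eq:dominate}.
\end{proof}

\subsection{The null space condition}
We need two more ingredients. The first is proved in Appendix \ref{app:dyadic}.

\begin{lem}\label{lem:dyadic}
There are finitely many functions $\gamma_\nu:\cJ\to[-1,1]$ and boxes $K_\nu\subseteq[N]^d$ with $\sum_\nu\gamma_\nu=1$ and $\sum_\nu|K_\nu|\le540^dN^d$, such that for every $z\in\C^{\cJ}$ the matrix $H(\gamma_\nu z)$ vanishes outside $K_\nu\times K_\nu$, and
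\[
\sum_\nu n^{-1/2}|K_\nu|\,\|F(\gamma_\nu z)\|_1\le540^d\|H(z)\|_* .
\]
\end{lem}

The second is the uncertainty principle. It is proved in Section \ref{sec:up}, independently of the present section.

\begin{theorem}\label{thm:up}
For every $\beta\ge1$ there is a constant $C$ with the following property. Let $F$ be any $n\times n$ unitary matrix whose entries have modulus $n^{-1/2}$. Let $\Omega$ be a Bernoulli$(p)$ set of column indices, and put $m=pn$. Let $\cG$ be a set of row indices, and let $T$ be a uniformly random $k$-subset of $\cG$, independent of $\Omega$, where $1\le k\le|\cG|/2$. If $m\ge Ck\log(en/k)$, then with probability at least $1-n^{-\beta}$ every $z\in\C^n$ satisfies
\[
\|(Fz)_T\|_1\le\Big(\frac{2k}{|\cG|}+C\sqrt{\frac{k\log(en/k)}{m}}\,\Big)\|Fz\|_1+C\sqrt{\frac kp}\,\|z_\Omega\|_2 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\eta^2=R\log(eN^d/R)/M$. We may assume that $\eta$ is smaller than a suitable constant; the constants below do not depend on this choice. Since $\eta^2\ge R/(2N)^d$, this makes $N$ large and $\rho=R/Q\le C\eta^2$ small.

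We show that with probability at least $1-N^{-\beta}$,
\begin{equation}\label{eq:nsp}
\|\Pi_{\cF}H(z)\|_*\le\tfrac18\|H(z)\|_*+CN^d\sqrt{R/M}\,\|z_{\cM}\|_2
\end{equation}
for all $z\in\C^{\cJ}$ and all admissible $\cF$. This property is preserved when the set $\cM$ is enlarged. A Bernoulli$(p)$ subset of $\cJ$ with $p=M/|\cJ|$ has median size $M$. It therefore suffices to prove \eqref{eq:nsp} with failure probability $N^{-\beta}/2$ when $\cM=\Omega\cap\cJ$ and $\Omega$ is a Bernoulli$(p)$ subset of $[P]^d$. Note that $m=pn\ge M$.

Apply Lemma \ref{lem:parking} with $B=(2^{d+1}C_0)^4$ and exponent $\beta+2$. The function $k\mapsto k\log(en/k)$ increases on $(0,n]$. So every nonzero $k_s$ that satisfies \eqref{eq:ks} also satisfies
\[
k_s\log(en/k_s)\le CB^{-s/2}\eta^2m,\qquad k_s/|\cG_s|\le CB^{-s/2}\eta^2 .
\]
For each level, condition on such a value of $k_s$ and apply Theorem \ref{thm:up} to $T_s\subseteq\cG_s$ with exponent $\beta+2$. Outside an event of probability at most $Q^{-\beta-2}+(L+1)n^{-\beta-2}\le N^{-\beta}/2$, the root is unoccupied and, for all $s$ and all $z\in\C^{\cJ}$,
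\[
\sum_{c\in T_s}|Fz(c)|\le CB^{-s/4}\|z\|_\flat,\qquad\text{where}\quad\|z\|_\flat=\eta\|Fz\|_1+\sqrt{R/p}\,\|z_{\cM}\|_2 .
\]
Modulating $z$ by a grid frequency translates $Fz$ and preserves $\|z\|_\flat$. So the same bound holds for every translate of $T_s$ in $\Gamma$. Since $\sum_{y\in\Gamma}\varphi_s(y)\le C2^{ds}$, we obtain for every $y\in\Gamma$
\begin{equation}\label{eq:weighted}
\sum_{t\in\Gamma}w(t+y)|Fz(t)|\le C\sum_sC_0^{s+1}2^{ds}B^{-s/4}\|z\|_\flat\le C\|z\|_\flat .
\end{equation}

Now fix $z$, $\cF$ and $\nu$, and write $\Pi=\Pi_{\cF}$, $K=K_\nu$ and $z_\nu=\gamma_\nu z$. Let $a_t$ be $\phi_t$ with its entries outside $K$ set to zero. Fourier inversion gives
\[
H(z_\nu)=n^{-1/2}\sum_{t\in\Gamma}Fz_\nu(t)\,a_ta_t^T .
\]
Let $a_t^\omega$ be the restrictions of $a_t$ to the $2^d$ corner boxes. Then $\mu(y)=|K|^{-1}\sum_\omega|Fa_0^\omega(y)|^2$ is a probability vector on $\Gamma$, and Lemma \ref{lem:filter} gives
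\[
\|\Pi a_t\|_2^2\le2^d\sum_\omega\|\Pi a_t^\omega\|_2^2\le2^d|K|\sum_y\mu(y)w(t+y).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:weighted}, for every $\epsilon>0$,
\begin{align*}
\|\Pi H(z_\nu)\|_*&\le n^{-1/2}|K|^{1/2}\sum_t|Fz_\nu(t)|\,\|\Pi a_t\|_2\\
&\le n^{-1/2}|K|\big(C\|Fz_\nu\|_1\|z_\nu\|_\flat\big)^{1/2}
\le n^{-1/2}|K|\Big(\epsilon\|Fz_\nu\|_1+\frac C\epsilon\|z_\nu\|_\flat\Big).
\end{align*}
We sum over $\nu$, using Lemma \ref{lem:dyadic} and $\|(z_\nu)_{\cM}\|_2\le\|z_{\cM}\|_2$:
\[
\|\Pi H(z)\|_*\le540^d\Big(\epsilon+\frac{C\eta}\epsilon\Big)\|H(z)\|_*+\frac C\epsilon N^d\sqrt{\frac R{pn}}\,\|z_{\cM}\|_2 .
\]
With $\epsilon=540^{-d}/16$ and $\eta$ small, this gives \eqref{eq:nsp}.

It remains to deduce recovery. Let $x_0$ have its frequencies in an admissible set $\cF$, and put $X_0=H(x_0)$, $Z=H(\hat x-x)$ and $Z_\perp=(I-\Pi)Z(I-\Pi^T)$. Since $Z=Z^T$, we have $\|Z-Z_\perp\|_*\le2\|\Pi Z\|_*$. By \eqref{eq:range}, $\|X_0+Z_\perp\|_*=\|X_0\|_*+\|Z_\perp\|_*$. Together with \eqref{eq:nsp} and $\|(\hat x-x)_{\cM}\|_2\le2\delta$, this yields
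\[
\|X_0+Z\|_*\ge\|X_0\|_*+\|Z\|_*-4\|\Pi Z\|_*\ge\|X_0\|_*+\tfrac12\|Z\|_*-CN^d\sqrt{R/M}\,\delta .
\]
On the other hand, $\|H(\hat x)\|_*\le\|H(x)\|_*$ implies $\|X_0+Z\|_*\le\|X_0\|_*+2\|H(x-x_0)\|_*$. This proves \eqref{eq:stable}. Exact recovery is the case $\delta=0$, $x_0=x$.
\end{proof}

\section{Tightness of the number of samples in Theorem \ref{thm:main}}\label{sec:lower}
With fewer samples, Hankel matrix recovery already fails on a typical signal with one undamped frequency at each center.

\begin{theorem}\label{thm:lower}
For every $d$ there are $C,c>0$ with the following property. Let $x_j=\sum_{k=1}^Rc_ke(j\cdot\theta_k)$, where the $c_k$ are independent, uniform on the unit circle, and independent of $\theta$ and $\cM$. If
\[
C\log N\le R\le N^d\qquad\text{and}\qquad1\le M\le cR\log(eN^d/R),
\]
then with probability at least $0.9$, $x$ is not a solution of \eqref{eq:min}.
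\end{theorem}

\begin{proof}
If $x$ solves \eqref{eq:min}, it still does so after $\cM$ is enlarged. As before, it suffices to prove failure with probability $0.95$ when $\cM$ is a Bernoulli$(p)$ set with $p=M/|\cJ|$. Put $\lambda=\log(eN^d/R)\ge1$ and $\tau=10^4M/R$. Then
\begin{equation}\label{eq:ptau}
p\le c\lambda e^{1-\lambda}\le\tfrac12,\qquad\tau\le10^4c\lambda .
\end{equation}

We first bound $\|H(x)\|_*$ from below. Write $X=N^{-d}H(x)=\sum_kc_kv_kv_k^T$, where $v_k=N^{-d/2}\phi_{\theta_k}$. For $k\ne l$ we have $\E|v_k^*v_l|^2=N^{-d}$. Averaging over the phases gives
\[
\E\|X\|_F^2=R,\qquad\operatorname{Var}\|X\|_F^2\le R^2N^{-d},\qquad\E\|X\|_{S_4}^4\le R+2R^2N^{-d}\le3R .
\]
So $\|X\|_F^2\ge R/2$ and $\|X\|_{S_4}^4\le300R$, except with probability $0.01+4N^{-d}$. By H\"older's inequality, on this event
\begin{equation}\label{eq:large}
\|H(x)\|_*\ge N^d\|X\|_F^3/\|X\|_{S_4}^2\ge N^dR/49 .
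\end{equation}

We next construct a competitor. Let $b=100x/R$, and let $\mathcal{E}$ be the event that $\|b\|_\infty\le1/4$ and $p\|b\|_2^2\le100\tau$. By the inequalities of Hoeffding and Markov, $\Prob(\mathcal{E}^c)\le0.01+4|\cJ|e^{-c'R}$ with an absolute $c'>0$. Fix $x$ in $\mathcal{E}$. On the torus of points $(f,\zeta)\in[0,1)^{d+1}$, define
\[
\chi_j=e(\zeta-j\cdot f),\qquad u_j=2\re(b_j\chi_j),\qquad\cP=\prod_{j\in\cM}(1+u_j)>0,\qquad Z=\int\cP .
\]
Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, Jensen's inequality gives $Z\ge\exp(-2\|b_{\cM}\|_2^2)$.

Let $\cP_j$ be the product over $\cM\setminus\{j\}$, and put $\alpha_j=\int\cP_j\bar\chi_j$ and $\alpha_j'=\int\cP_j\bar\chi_j^2$. For $j\in\cM$,
\[
\int\cP\bar\chi_j=\alpha_j+b_j\int\cP_j+\bar b_j\alpha_j',\qquad Z=\int\cP_j+2\re(b_j\bar\alpha_j).
\]
Hence $\int\cP\bar\chi_j=Zb_j+\epsilon_j$, with $|\epsilon_j|^2\le2(|\alpha_j|^2+|\alpha_j'|^2)$.

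The product $\cP_j$ is independent of the event $j\in\cM$, and equals $\cP$ when $j\notin\cM$. The characters $\chi_j$ and $\chi_j^2$, $j\in\cJ$, are orthonormal. Bessel's inequality therefore gives, for $\epsilon=(\epsilon_j)_{j\in\cM}$,
\[
\E_{\cM}\|\epsilon\|_2^2\le\frac{2p}{1-p}\,\E_{\cM}\!\int\cP^2
\le4p\int\prod_{j\in\cJ}(1+2pu_j+pu_j^2)\le4pe^{400\tau}\int\exp\Big(2p\sum_{j\in\cJ}u_j\Big).
\]
We now average over $x$. For fixed $(f,\zeta)$, the last exponent equals $s\sum_kV_k$, where
\[
s=\frac{400M}R,\qquad V_k=\re\Big(\frac{c_ke(\zeta)}{|\cJ|}\sum_{j\in\cJ}e(j\cdot(\theta_k-f))\Big).
\]
The $V_k$ are independent and centered, with $|V_k|\le1$ and $\E V_k^2\le1/|\cJ|$. Thus $\E e^{sV_k}\le1+e^s/|\cJ|$. For small $c$ we have $Re^s/|\cJ|\le e$, and so
\[
\E\big[1_{\mathcal{E}}\|\epsilon\|_2^2\big]\le4e^e\,p\,e^{400\tau}.
\]
Also $\E\|b_{\cM}\|_2^2=\tau$. We apply Markov's inequality to both quantities. On $\mathcal{E}$, outside an event of probability $0.02$,
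\[
\|\epsilon\|_2^2/Z^2\le400e^e\,p\,e^{800\tau}\le1,
\]
where the last step follows from \eqref{eq:ptau} for small $c$.

Finally, define
\[
v(f)=\frac R{100Z}\Big(\int_0^1\cP(f,\zeta)e(-\zeta)\,d\zeta-\sum_{j\in\cM}\epsilon_je(-j\cdot f)\Big),\qquad x'_j=\int v(f)e(j\cdot f)\,df .
\]
Then $x'_{\cM}=x_{\cM}$ and $\int|v|\le(R/100)(1+\|\epsilon\|_2/Z)\le R/50$. Since $H(x')=\int v(f)\phi_f\phi_f^T\,df$, we get $\|H(x')\|_*\le N^dR/50$. By \eqref{eq:large}, this is less than $\|H(x)\|_*$. The exceptional probabilities add up to at most $0.05$ when $C$ is large.
\end{proof}

\section{An $\ell_1$ uncertainty principle for two random sets and its proof}\label{sec:up}
In this section we prove Theorem \ref{thm:up}. We first note its consequence on the grid. Let $\cG$ be the set of all rows, and let $m\ge C'k\log(en/k)$ with $C'$ large. Then every nonzero $z$ that vanishes on $\Omega$ satisfies $\|(Fz)_T\|_1<\frac12\|Fz\|_1$. This is the null space condition relative to $T$, so basis pursuit recovers every vector $v$ supported on $T$ from $(F^*v)_\Omega$.

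Throughout the section we use the assumptions of Theorem \ref{thm:up}, and put
\[
\eta=\sqrt{k\log(en/k)/m},\qquad\lambda=(2\beta+10)\log n .
\]
Since $n\ge m\ge C$, we may assume that $n$ is large. Let $S_\tau$ be coordinatewise soft thresholding, $S_\tau(v)=v(1-\tau/|v|)_+$. It is odd and 1-Lipschitz, and $\|v-S_\tau v\|_\infty\le\tau$. The following lemma describes one golfing step. It is proved in Appendix \ref{app:step}.

\begin{lem}\label{lem:step}
Let $0<q\le1$, and let $r\in\C^n$ satisfy $\|r\|_2\le\sigma$ and $\|r\|_\infty\le\sigma\sqrt{q/\lambda}$. Let $y=q^{-1}r_{\Omega'}$, where $\Omega'$ is a Bernoulli$(q)$ set, and put $Y=F(r-y)$ and $\tau(u)=3\sigma\sqrt{u/(qn)}$. For each $0<u\le\lambda$, with probability at least $1-6ne^{-\lambda}$,
\[
\|y\|_2\le\frac{2\sigma}{\sqrt q},\qquad\|Y\|_\infty\le\tau(\lambda),\qquad
\|S_{\tau(u)}Y\|_2\le\frac{2\sigma e^{-u/4}}{\sqrt q}+\frac{\sqrt{2\lambda}\,\|r\|_\infty}q .
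\]
\end{lem}

The second bound costs a factor $\sqrt{\log n}$. We avoid this cost by using the third bound until the residual is small.

\begin{lem}\label{lem:cert}
Fix a set $T$ of size $k$. Let $\xi$ be supported on $T$ and independent of $\Omega$. Its entries on $T$ are independent random signs if $k\le n^{9/10}$, and independent real standard Gaussians otherwise. With probability at least $1-n^2e^{-\lambda}$, there is a vector $y$ supported on $\Omega$ with
\[
\|\xi-Fy\|_\infty\le C_2\eta,\qquad\|y\|_2\le C_2\sqrt{k/p},
\]
where $C_2$ depends only on $\beta$.
\end{lem}

\begin{proof}
Suppose first that $k\le n^{9/10}$. Then $\lambda\le C\log(en/k)$, and we may assume $m\ge k\lambda$. The vector $r=F^*\xi$ satisfies $\|r\|_2=\sqrt k$ and $\|r\|_\infty\le k/\sqrt n\le\sqrt{kp/\lambda}$. The first two bounds of Lemma \ref{lem:step}, with $q=p$, give the claim.

Now suppose that $k>n^{9/10}$, so that $p\ge k/n>n^{-1/10}$. Put
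\[
q_i=2^{-i-1}p\quad(i\ge1),\qquad\Lambda_i=(q_1\cdots q_i)^{-1}\ge4^i,\qquad\sigma_i=2\sqrt k/\Lambda_i\quad(i\ge0).
\]
Let $\ell\ge1$ be the first index with $\Lambda_\ell\ge\lambda$. Since $4^{\ell-1}\le\Lambda_{\ell-1}<\lambda$, we have $\Lambda_{\ell+1}\le32\lambda^2/p^2$. For large $n$ this implies
\begin{equation}\label{eq:room}
3\lambda\Lambda_{\ell+1}^2\le\sqrt k .
\end{equation}
Set $u_i=10\log(1/q_i)$ for $i\le\ell$, and $u_{\ell+1}=\lambda$. By \eqref{eq:room}, all $u_i\le\lambda$. Put $\tau_i=3\sigma_{i-1}\sqrt{u_i/(q_in)}$.

Since $\sum_iq_i\le p$, we may realize $\Omega$ so that it contains independent Bernoulli$(q_i)$ sets $\Omega_i$. Starting from $r_0=F^*\xi$, define for $1\le i\le\ell+1$
\[
y_i=q_i^{-1}(r_{i-1})_{\Omega_i},\qquad r_i=F^*S_{\tau_i}F(r_{i-1}-y_i).
\]
When the sets $\Omega_i$ are fixed, $r_i$ is an odd, $\Lambda_i$-Lipschitz function of the Gaussian vector $\xi$. In particular its coordinates have mean zero. Gaussian concentration gives
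\begin{equation}\label{eq:flat}
\|r_i\|_\infty\le2\Lambda_i\sqrt\lambda,
\end{equation}
except with probability $4ne^{-\lambda}$ for each $i$. Moreover $\|r_0\|_2\le\sigma_0$, except with probability $e^{-k/2}$.

Condition now on $\xi,\Omega_1,\ldots,\Omega_{i-1}$, and suppose that $r_{i-1}$ satisfies \eqref{eq:flat} and $\|r_{i-1}\|_2\le\sigma_{i-1}$. By \eqref{eq:room}, Lemma \ref{lem:step} applies with $\sigma=\sigma_{i-1}$, $q=q_i$ and $u=u_i$. Except with probability $6ne^{-\lambda}$, it gives $\|y_i\|_2\le2\sigma_{i-1}/\sqrt{q_i}$ and, for $i\le\ell$,
\[
\|r_i\|_2\le2q_i^2\sigma_{i-1}+2\sqrt2\,\lambda\Lambda_i\le\tfrac12\sigma_i+\tfrac12\sigma_i=\sigma_i .
\]
Here we used $q_i\le1/4$ and \eqref{eq:room}. For $i=\ell+1$, the second bound of the lemma gives $r_{\ell+1}=0$. The total exceptional probability is at most $10(\ell+1)ne^{-\lambda}+e^{-k/2}\le n^2e^{-\lambda}$.

Let $y=\sum_iy_i$. Then $\|y\|_2\le C\sqrt{k/p}$. Telescoping gives
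\[
\xi-Fy=\sum_{i=1}^{\ell+1}(I-S_{\tau_i})F(r_{i-1}-y_i).
\]
Using $\Lambda_{i-1}\ge4^{i-1}$ and $\Lambda_\ell\ge2^\ell\sqrt\lambda$, we conclude that
\[
\|\xi-Fy\|_\infty\le\sum_i\tau_i\le C\sqrt{\frac km}\Big(1+\sum_{i\ge1}2^{-3i/2}\sqrt{\log(2^{i+1}/p)}\Big)\le C\sqrt{\frac{k\log(e/p)}m}\le C\eta .\qedhere
\]
\end{proof}

Lemma \ref{lem:cert} treats a single random vector on $T$. The randomness of $T$ lets us pass to all sign patterns at once.

\begin{proof}[Proof of Theorem \ref{thm:up}]
Define
\[
\|z\|_\sharp=\eta\|Fz\|_1+\sqrt{k/p}\,\|z_\Omega\|_2,\qquad V(\xi)=\sup_{\|z\|_\sharp\le1}|\xi^*Fz| .
\]
On the event of Lemma \ref{lem:cert}, $V(\xi)\le C_2$. Put $h_z(t)=|\re Fz(t)|$ and
\[
W=\sup_{\|z\|_\sharp\le1}\Big(\sum_{t\in T}h_z(t)-\frac{2k}{|\cG|}\sum_th_z(t)\Big)\ge0 .
\]

Condition on $\Omega$. Let $t_1,\ldots,t_k,t_1',\ldots,t_k'$ be a uniformly random sequence of distinct elements of $\cG$, with $T=\{t_1,\ldots,t_k\}$. Given $t_1,\ldots,t_k$, the mean of $\sum_ih_z(t_i')$ is at most $(2k/|\cG|)\sum_th_z(t)$. The law of the sequence is invariant under exchanging $t_i$ and $t_i'$. So for every convex nondecreasing $\Phi\ge0$, with independent random signs $\varepsilon_i$,
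\[
\E\Phi(W)\le\E\Phi\Big(\sup_z\sum_i\varepsilon_i\big(h_z(t_i)-h_z(t_i')\big)\Big)\le\E\Phi\Big(2\sup_z\Big|\sum_i\varepsilon_ih_z(t_i)\Big|\Big),
\]
where the suprema are over $\|z\|_\sharp\le1$. The contraction principle \cite[Theorem 4.12]{LT} states that, for bounded $U\subset\mathbb{R}^k$,
\[
\E\Phi\Big(\tfrac12\sup_{s\in U}\Big|\sum_i\varepsilon_i|s_i|\Big|\Big)\le\E\Phi\Big(\sup_{s\in U}\Big|\sum_i\varepsilon_is_i\Big|\Big).
\]
Hence $\E\Phi(W)\le\E\Phi(4V(\varepsilon))$, with $\varepsilon$ regarded as a vector on $T$. By Jensen's inequality, the signs can be replaced by standard Gaussians at the cost of a factor $\sqrt{\pi/2}$. In both cases of Lemma \ref{lem:cert} we therefore have $\E\Phi(W)\le\E\Phi(6V(\xi))$, and we may average this over $\Omega$.

Take $\Phi(s)=(s-6C_2)_+$. Since $V(\xi)\le\|\xi\|_2/\eta$, we have $\E V(\xi)^2\le k/\eta^2\le n$. Thus
\[
\Prob(W>6C_2+1)\le\E\Phi(W)\le6\sqrt n\;\Prob\big(V(\xi)>C_2\big)^{1/2}\le6n^{3/2}e^{-\lambda/2}\le n^{-\beta}.
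\]
On the complementary event, apply the definition of $W$ to $e(\zeta)z$ and average over $\zeta\in[0,1)$. This gives, for all $z$,
\[
\|(Fz)_T\|_1-\frac{2k}{|\cG|}\|Fz\|_1\le\frac\pi2(6C_2+1)\|z\|_\sharp .\qedhere
\]
\end{proof}

\section{Conclusions and future works}\label{sec:conclusion}
For independent uniformly distributed frequencies, uniformly random samples and $C\log N\le R\le N^d$, we have located the transition of Hankel matrix recovery between two constant multiples of $R\log(eN^d/R)$. The upper bound is meaningful when it does not exceed the total number of samples. It needs no separation or incoherence, and it holds for all coefficients at once. In particular, it covers a regime in which the number of sinusoids grows linearly with the signal length.

Our constants are large, and we have not determined the exact phase transition curve seen in \cite{Xu}. It would be interesting to find that curve, and to decide whether it agrees with the curve for Gaussian measurements.

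\section{Appendix}
\subsection{Proof of Lemma \ref{lem:dyadic}}\label{app:dyadic}
First let $d=1$. For $j\in\mathbb{Z}$ put $\dep(j)=\min(j,2N-2-j)$. Let $\Psi_0$ be the indicator of $\cJ$. For $k\ge1$, let $\Psi_k$ equal the indicator of $\{\dep\ge4\cdot2^k\}$ on $2^k\mathbb{Z}$, interpolated linearly in between. Then $\Psi_k=0$ for large $k$, so $\Psi_0=\sum_{k\ge0}(\Psi_k-\Psi_{k+1})$.

With $\ell=2^k$, the difference $\Psi_k-\Psi_{k+1}$ is a combination, with coefficients in $[-1,1]$, of the hat functions
\[
\Delta_{\ell,c}(j)=(1-|j-c|/\ell)_+,\qquad c\in\ell\mathbb{Z}.
\]
A coefficient vanishes unless $0\le\dep(c)<9\ell$, and for $\ell>1$ it also vanishes unless $\dep(c)\ge4\ell$. So there are at most 18 nonzero terms for each $\ell$. We take these terms as the functions $\gamma_\nu$. The matrix $H(\gamma_\nu z)$ is supported in $K_\nu\times K_\nu$, where $K_\nu$ consists of the first or the last $\min(10\ell,N)$ indices.

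Let $I_\nu$ and $I_\nu'$ be the intervals of $\ell$ integers starting at $\lfloor(c-\ell+1)/2\rfloor$ and at $\lceil(c-\ell+1)/2\rceil$. Then $1_{I_\nu}*1_{I_\nu'}=\ell\Delta_{\ell,c}$. For $\ell=1$ both intervals lie in $[N]$. For $\ell>1$, each of their points $i$ satisfies $|2i-c|\le\ell$, and hence $3\ell\le\dep(2i)<10\ell$. So these intervals also lie in $[N]$, and a given $i$ occurs for at most two values $\ell>1$. Each index therefore belongs to at most 54 of the $I_\nu$ and to at most 54 of the $I_\nu'$.

For general $d$, take products of these objects. The overlaps are then at most $54^d$, and $|K_\nu|\le10^d|I_\nu|$. This gives the bound on $\sum_\nu|K_\nu|$.

For a matrix $X$ indexed by $[N]^d\times[N]^d$, let $(\mathcal{S}_\nu X)_j$ be the sum of the entries $X_{a,b}$ with $a\in I_\nu$, $b\in I_\nu'$ and $a+b=j$. If $X=uv^T$, then $\mathcal{S}_\nu X=u_{I_\nu}*v_{I_\nu'}$. By Parseval's identity and the Cauchy--Schwarz inequality,
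\[
\sum_\nu n^{-1/2}\|F\mathcal{S}_\nu X\|_1\le\sum_\nu\|u_{I_\nu}\|_2\|v_{I_\nu'}\|_2\le54^d\|u\|_2\|v\|_2 .
\]
By the singular value decomposition, the left side is at most $54^d\|X\|_*$ for every $X$. Finally, $|I_\nu|\gamma_\nu z$ equals $\mathcal{S}_\nu H(z)$ times a scalar of modulus at most one. This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}
Let $\delta_j$ be the indicator of $j\in\Omega'$. The sum $\|y\|_2^2=\sum_j\delta_j|r_j|^2/q^2$ has mean at most $\sigma^2/q$, and its terms are at most $\sigma^2/(q\lambda)$. By Chernoff's bound it exceeds $4\sigma^2/q$ with probability at most $e^{(e-1)\lambda-4\lambda}\le e^{-\lambda}$.

Put $v=\sigma/\sqrt{qn}$. Each coordinate $Y_t=\sum_j(1-\delta_j/q)F_{tj}r_j$ is a sum of independent centered terms of modulus at most $v/\sqrt\lambda$, with total variance at most $v^2$. Bernstein's inequality, applied to the real and imaginary parts, gives
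\[
\Prob\big(|Y_t|>3v\sqrt u\big)\le4e^{-u}\qquad(0<u\le\lambda).
\]
Taking $u=\lambda$ and a union bound proves the second assertion, with exceptional probability $4ne^{-\lambda}$.

Also $\E|Y_t|^4\le3v^4+v^4/\lambda\le4v^4$. By the Cauchy--Schwarz inequality,
\[
\E\|S_{\tau(u)}Y\|_2^2\le n\cdot2v^2\cdot2e^{-u/2}=4\sigma^2e^{-u/2}/q .
\]
The quantity $\|S_\tau Y\|_2$ is the Euclidean distance from $Y$ to the $\ell_\infty$ ball of radius $\tau$. It is thus a convex function of $(\delta_j)$, with Lipschitz constant $\|r\|_\infty/q$. A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $s$ with probability at most $e^{-s^2/2}$ \cite[Theorem 6.10]{BLM}. Taking $s=\sqrt{2\lambda}$ proves the third assertion. \qed

\end{document}
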